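\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,bm,booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\x}{\bm{x}}
\newcommand{\matA}{\bm{A}}
\newcommand{\matB}{\bm{B}}
\newcommand{\matL}{\bm{L}}

\begin{document}
\title{Parallel Scan with Near-Optimal Depth in the Tensor Core Unit Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Near-Optimal Scan in the TCU Model}
\institute{}
\maketitle

\begin{abstract}
We study the scan (prefix sum) of $n\geq s^2$ values by data-oblivious algorithms in which $p$ tensor core units of size $s$ and latency $\ell$ do all the arithmetic. Zouzias and McColl obtained depth $2\lfloor\log_s n\rfloor$ with $\OO(n/s^2)$ matrix multiplications. Over any semiring, we obtain depth $\lceil\log_s n\rceil+1$, again with $\OO(n/s^2)$ multiplications, and the optimal time $\OO(n/p+(s^2+\ell)\log_s n)$. For subtraction-free algorithms, we show that the leading constant of the multiplication count tends to $3/2$ as $s$ and $n$ grow, and that the minimum depth $\log_s n$ costs $\Theta((n/s^2)\log\log s)$ multiplications when $n$ is a power of $s$. For $b$-bit integer sums and wrap-around arithmetic on words of $2b+\OO(\log_s n)$ bits, we reduce the depth to $\lceil\log_{2s}(16n)\rceil$, still with $\OO(n/s^2)$ multiplications. This is within two rounds of the optimum.
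\end{abstract}

\section{Introduction}\label{sec:intro}

Scan is a building block of many parallel algorithms~\cite{blelloch}, and the relation between the size and the depth of binary prefix circuits has been studied for decades~\cite{ladner,fich,snir,sergeev}. Much less is known when the basic operation is a small matrix product, as it is on current accelerators.

The $(s^2,\ell)$-TCU model of Chowdhury, Silvestri and Vella~\cite{tcu} describes such hardware. Its tensor unit multiplies an $s\times s$ matrix by an $s\times m$ matrix, $m\geq s$, in time $\Theta(ms+\ell)$. Building on Dakkak et al.~\cite{dakkak}, Zouzias and McColl~\cite{zm} gave a scan algorithm for this model with depth $2\lfloor\log_s n\rfloor$ and $\OO(n/s^2)$ multiplications of $s\times s$ matrices. On $p$ units their time bound is
\begin{equation}\label{eq:old}
\OO\big(n(1+\ell/s^2)/p+(s^2+\ell)\log_s n\big).
\end{equation}

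This paper improves their theorem and proves lower bounds that match the improvements, up to the gaps stated below. All results concern the class of algorithms defined at the end of this section.
\begin{enumerate}
\item \emph{Any semiring} (Theorems~\ref{thm:main} and~\ref{thm:lower}). Depth $\lceil\log_s n\rceil+1$ is attainable with $\OO(n/s^2)$ multiplications and time $\OO(n/p+(s^2+\ell)\log_s n)$, which is optimal. A variant of the same depth uses $(3/2+\OO(\frac{\log s}{s}))n/s^2+\OO(\log_s n)$ multiplications. Subtraction-free algorithms need depth $\lceil\log_s n\rceil$ and $(3n-2)/(2s^2+s)$ multiplications.
\item \emph{The last round} (Theorem~\ref{thm:loglog}). Depth $\lceil\log_s n\rceil$ is attainable with $\OO((n/s^2)\log\log s)$ multiplications. When $n$ is a power of $s$, subtraction-free algorithms of this depth need that many. Thus the extra round in the first result cannot be removed for free.
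\item \emph{Integers} (Theorem~\ref{thm:int}). For $b$-bit sums, on units with wrap-around arithmetic and words of $2b+\OO(\log_s n)$ bits, depth $\lceil\log_{2s}(16n)\rceil$ is attainable with $\OO(n/s^2)$ multiplications and time~\eqref{eq:old}. No algorithm has depth below $\lceil\log_{2s}n\rceil$.
\end{enumerate}
The last result changes the base of the logarithm. It puts data in both operands of the unit, so that an inner product of length $s$ adds $2s$ numbers.

We now fix the model and the notation. An \emph{algorithm} is a sequence of rounds that does not depend on the input values. Each round performs matrix products whose operand entries are inputs, constants, or entries of products of earlier rounds. Every output is an input or an entry of a product. The \emph{depth} is the number of rounds. As in~\cite{zm}, the tensor units do all the arithmetic and gather/scatter operations are not charged. A product with $m$ columns counts as $\lceil m/s\rceil$ \emph{multiplications}. An algorithm is \emph{subtraction-free} if its constants are non-negative reals and it is correct on all non-negative real inputs. This covers every algorithm that is valid over all semirings, including that of~\cite{zm}.

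The input is $\x=[x_1;\dots;x_n]$. We write $x(i,j]=x_{i+1}+\dots+x_j$, so the outputs are $y_j=x(0,j]$. The matrix $\matL_s$ has ones on and below the diagonal and zeros elsewhere. To \emph{scan a column} is to multiply a vector of length $s$ by $\matL_s$, after padding it with zeros if it is shorter. The $q$ columns of one round can be scanned by $\lceil q/s\rceil$ multiplications. Throughout, $s\geq2$, all hidden constants are absolute, and $\log\log s$ means $\max\{1,\log_2\log_2 s\}$. We often use that $\log_s n=\OO(n/s^2)$ for $n\geq s^2$.

\section{ShallowScan: Parallel Scan over a Semiring}\label{sec:semiring}

Algorithm~\ref{alg:scan} has two procedures. \textsc{MinDepthScan} is an $s$-ary form of the Ladner--Fischer recursion~\cite{ladner}. It reaches the minimum depth, but its final round has little room for new outputs in columns near the end of the input. \textsc{ShallowScan} applies it to only $n/s$ values, where this inefficiency does no harm. Each statement runs in the first round in which its operands are available.

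\begin{algorithm}[ht]
\caption{Scan with $\matL_s$ as the only left operand}\label{alg:scan}
\begin{algorithmic}[1]
\Procedure{MinDepthScan}{$\x$}\Comment{length $s^d$}
\State If $d=0$, return $\x$. If $d=1$, return $\matL_s\x$.
\State $N\gets s^{d-1}$; block $m$ is $(mN,(m+1)N]$ and $T_m$ denotes its sum
\For{$m=0,\dots,s-2$ in parallel}
\State Scan each group of $s$ consecutive inputs of block $m$ \label{ln:p1}
\State Call \textsc{MinDepthScan} on the $s^{d-2}$ group totals \label{ln:p2}
\State $u_j\gets$ sum of the groups of the block that precede the group of $j$
\State $v_j\gets$ prefix sum at $j$ within its group\Comment{$x(mN,j]=u_j+v_j$}
\State $r\gets s-1-m$; cut the block into $\lceil N/r\rceil$ runs of length at most $r$
\For{each run, with first position $j$, in parallel}
\State Scan $[T_0;\dots;T_{m-1};u_j;v_j;x_{j+1};\dots;x_{j+r-1}]$ \label{ln:fin}
\EndFor
\EndFor
\State Call \textsc{MinDepthScan} on block $s-1$ \label{ln:l1}
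\State For each $j$ in block $s-1$, scan $[T_0;\dots;T_{s-2};x((s-1)N,j]]$ \label{ln:l2}
\EndProcedure
\Procedure{ShallowScan}{$\x$}\Comment{any length $n\geq s^2$}
\State $m\gets\lfloor n/s\rfloor$; compute the totals $x((i-1)s,is]$ for $1\leq i\leq m$ \label{ln:first}
\State Obtain $y_s,y_{2s},\dots,y_{ms}$ by applying Lemma~\ref{lem:any} to the totals \label{ln:mid}
\State For $0\leq i\leq m$, scan $[y_{is};x_{is+1};\dots;x_{is+s-1}]$\Comment{$y_0=0$; $x_j=0$ for $j>n$} \label{ln:last}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

Let $E(d)$ be the number of columns scanned by \textsc{MinDepthScan} on $s^d$ inputs. For $d\geq2$ we write $N=s^{d-1}$ and $K=s^{d-2}$. We say that Lines~\ref{ln:p1}--\ref{ln:p2} \emph{prepare} a block and that Line~\ref{ln:fin} \emph{finishes} it.

\begin{lemma}\label{lem:power}
\textsc{MinDepthScan} computes all prefix sums of $s^d$ inputs in depth $d$, and $E(d)\leq\kappa s^{d-1}$, where $\kappa=4(3+\sum_{r=1}^{s-1}1/r)=\OO(\log s)$.
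\end{lemma}
\begin{proof}
We use induction on $d$. The cases $d\leq1$ are clear. Preparing a block takes $1+(d-2)$ rounds and yields $T_m$ and all $u_j,v_j$. Line~\ref{ln:l1} also ends by round $d-1$. Hence Lines~\ref{ln:fin} and~\ref{ln:l2} can run in round $d$. The column in Line~\ref{ln:fin} has $m+2+(r-1)=s$ entries, and the last $r$ entries of its scan are $y_j,\dots,y_{j+r-1}$. The scan in Line~\ref{ln:l2} ends in $y_j$. This proves correctness and the depth bound.

Let $H=\sum_{r=1}^{s-1}1/r$. Counting columns gives
\begin{align*}
E(d)&\leq(s-1)\big(K+E(d-2)\big)+\sum_{r=1}^{s-1}\lceil N/r\rceil+E(d-1)+N\\
&\leq\kappa N\Big(\frac{s-1}{s^2}+\frac1s\Big)+(H+3)N\;\leq\;\frac34\kappa N+\frac14\kappa N.
\end{align*}
The second inequality uses the inductive hypothesis, $(s-1)K\leq N$ and $s-1\leq N$.\qed
\end{proof}

\subsection{Inputs of Arbitrary Length}

\begin{lemma}\label{lem:any}
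Any $n\geq1$ values can be scanned in depth $d=\lceil\log_s n\rceil$ with $\OO(1+(n/s)\log s)$ columns. If $s^d>4n$, then $\OO(1+n/s)$ columns suffice.
\end{lemma}
\begin{proof}
For $d\leq1$ one column is enough. Otherwise pad the input with zeros to $t=\lceil n/N\rceil\leq2n/N$ blocks. If $t>s/2$, then $s^d<2tN\leq4n$, so we pad to length $s^d$ and apply Lemma~\ref{lem:power}. If $t\leq s/2$, we prepare and finish only the blocks $0,\dots,t-1$. Each has $r\geq s/2$, so it costs at most $K+\kappa K/s+2K=\OO(K)$ columns. The total is $\OO(tK)=\OO(n/s)$.\qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $n\geq s^2$. The following hold over every semiring.
\begin{enumerate}
\item[(a)] \textsc{ShallowScan} has depth at most $\lceil\log_s n\rceil+1$ and performs $\OO(n/s^2)$ multiplications. On $p$ units it takes time $\OO(n/p+(s^2+\ell)\log_s n)$.
\item[(b)] A variant with the same depth performs at most
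$\big(\frac32+\OO(\frac{\log s}{s})\big)\frac{n}{s^2}+\OO(\log_s n)$ multiplications.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Line~\ref{ln:first} scans $m$ columns in one round. Line~\ref{ln:mid} takes at most $\lceil\log_s n\rceil-1$ rounds and scans $\OO(1+(m/s)\log s)$ columns. Line~\ref{ln:last} scans $m+1$ columns in one round and produces every $y_j$. In total there are $\OO(n/s)$ columns, and hence $\OO(n/s^2+\log_s n)=\OO(n/s^2)$ multiplications.

In a round with $q$ columns, each unit handles at most $\lceil q/p\rceil$ of them in a single call, padded to $s$ columns if necessary. This takes time $\OO(qs/p+s^2+\ell)$. Summing over the rounds gives the time bound.

(b) We change only Line~\ref{ln:first}. Let the first row of $\matA$ and the first column of $\matB$ consist of ones. Fill the other $s-1$ rows of $\matA$ and the other $s-1$ columns of $\matB$ with groups of $s$ inputs. The first row and the first column of $\matA\matB$ then contain the totals of these $2s-2$ groups. The three lines now cost
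\[
\Big\lceil\frac{m}{2s-2}\Big\rceil+\OO\Big(\frac{m\log s}{s^2}+\log_s n\Big)+\Big\lceil\frac{m+1}{s}\Big\rceil
\]
multiplications, and $m\leq n/s$.\qed
\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

Each value in a subtraction-free algorithm is a polynomial in $\x$ with non-negative coefficients, and the outputs equal the $y_j$ as polynomials. Call a value \emph{linear} if it is a non-zero linear form. For linear $f$, let $|f|$ be the number of its variables and let $\mathrm{top}(f)$ be their largest index. An entry of a product is a sum of $s$ \emph{terms} $A_{ik}B_{kj}$. Since nothing cancels, we have the following property.
\begin{quote}
$(*)$ If an entry of a product is linear, then each of its terms either has a zero factor or is a positive constant times a linear operand entry.
\end{quote}
By induction, a linear value that is available after round $t$ has $|f|\leq s^t$.

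\begin{theorem}\label{thm:lower}
Let $n\geq2$.
\begin{enumerate}
\item[(a)] Every scan algorithm over a semiring with $0\neq1$ has depth at least $\lceil\log_{2s}n\rceil$ and takes time $\Omega(n/p+(s^2+\ell)\log_s n)$ on $p$ units.
\item[(b)] Every subtraction-free scan algorithm has depth at least $\lceil\log_s n\rceil$ and, whatever its depth, performs at least $(3n-2)/(2s^2+s)$ multiplications.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) An entry of a product depends on $2s$ operand entries, and $y_n$ depends on all inputs. So there is a chain of at least $\log_{2s}n\geq\frac12\log_s n$ dependent calls, each taking time $\Omega(s^2+\ell)$. Moreover, the units must write the $n-1$ outputs $y_2,\dots,y_n$, and the time of a call is at least proportional to the number of entries it writes.

(b) The depth bound follows from $|y_n|=n$. For the count, list the $M$ multiplications in the order of their rounds and consider one of them. Let $P$ be the set of $j\geq2$ such that it is the first to produce $y_j$. Let $F$ be the set of $i$ such that it is the first to have $x_i$ as an operand entry. We bound the numbers of constant and linear entries among its $2s^2$ operand entries.

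By $(*)$, each of the $s|P|$ terms of the new outputs has a constant factor, possibly zero. An operand entry occurs in only $s$ terms. Hence at least $|P|$ operand entries are constant.

Let $J=\max P$, or $J=0$ if $P$ is empty. If $i\in F$ and $i\leq J$, then $x_i$ occurs in a term of $y_J$. No earlier product involves $x_i$, so by $(*)$ this term is a multiple of $x_i$. Thus there are at most $s$ such indices $i$. The forms $y_j$ with $j\in P$, and $x_i$ with $i\in F$ and $i>J$, have distinct tops and are therefore linearly independent. They all lie in the span of the linear operand entries. Hence at least $|P|+|F|-s$ operand entries are linear.

It follows that $2|P|+|F|\leq2s^2+s$. Summing over the multiplications gives $2(n-1)+n\leq(2s^2+s)M$.\qed
\end{proof}

\section{The Cost of Minimum Depth}\label{sec:loglog}

\textsc{ShallowScan} may use one round more than the subtraction-free minimum. By Lemma~\ref{lem:any}, this round can be saved at the price of a factor $\OO(\log s)$ in the number of multiplications. The exact price is doubly logarithmic.

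\begin{theorem}\label{thm:loglog}
Over every semiring, $n\geq s^2$ values can be scanned in depth $\lceil\log_s n\rceil$ with $\OO((n/s^2)\log\log s)$ multiplications. If $n=s^d$ with $d\geq2$, then every subtraction-free scan algorithm of depth $d$ performs $\Omega((n/s^2)\log\log s)$ multiplications.
\end{theorem}

The construction is in Appendix~\ref{app:upper}. For the lower bound, call a row of a left operand or a column of a right operand a \emph{line}. Each multiplication has $2s$ lines. For each linear entry $f$ of a product, choose a term that contains $x_{\mathrm{top}(f)}$ and call its linear factor the \emph{tail} of $f$. The tail has the same top as $f$. We \emph{charge} $f$ to the line that holds the tail, out of the two lines whose inner product is $f$.

\begin{lemma}\label{lem:line}
Let $f_1,\dots,f_q$ be linear entries with strictly increasing tops, all charged to one line of round $t$. Let $g_1,\dots,g_q$ be their tails. Then
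\[
\text{(i)}\quad(q-1)s^{t-1}\leq s^t-|f_1|,\qquad\quad
\text{(ii)}\quad\sum_{v=1}^q\big(s^{t-1}-|g_v|\big)\leq s^t-|f_q|.
\]
\end{lemma}
\begin{proof}
The tails occupy $q$ different positions of the line. By $(*)$, the term of $f_u$ at the position of $g_v$ is a non-negative multiple of $g_v$. It is zero if $v>u$, because then $\mathrm{top}(g_v)>\mathrm{top}(f_u)$. Every term has at most $s^{t-1}$ variables. Hence $|f_u|\leq(s-q)s^{t-1}+\sum_{v\leq u}|g_v|$. Take $u=1$ for (i) and $u=q$ for (ii).\qed
\end{proof}

\begin{proof}[of the lower bound in Theorem~\ref{thm:loglog}]
Let $N=s^{d-1}$ and $K=s^{d-2}$. Write the total number of lines as $cN$, so that there are $cn/(2s^2)$ multiplications. Every $y_j$ with $j>N$ is produced in round $d$, and we fix one entry equal to it. By (i), the last $N$ outputs are charged to different lines, so $c\geq1$. If a line is charged with outputs, define its \emph{level} as $(n-j)/N$, where $y_j$ is the last of them.

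\smallskip\noindent\emph{Claim.} If the reals $r,R$ satisfy $1\leq r<R\leq s/2$ and $R^2=32c^2rs$, then at least $N/4$ lines have their level in $[r,R)$.

\smallskip
Let $Y$ be the set of outputs $y_j$ with $n-j<RN$. It has at least $RN$ members. They all have $j>n/2\geq N$, and they are charged to lines of level below $R$. Put $\theta=4cr/R=R/(8cs)$. Then $\theta\leq1/16$ and $\theta s\geq1$. Call a tail $g$ of an output \emph{short} if $N-|g|\geq\theta N$, and \emph{long} otherwise.

By (ii), a line of level below $r$ is charged with at most $r/\theta=R/(4c)$ outputs that have short tails. Over all such lines, this accounts for at most $RN/4$ outputs.

A long tail has more than $N/2\geq K$ variables, so it was produced in round $d-1$. The tails of different outputs have different tops. If $q$ long tails are charged to one line of round $d-1$, then (i) gives $(q-1)K<\theta N$, and so $q\leq2\theta s=R/(4c)$. Hence at most $RN/4$ outputs have long tails.

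At least $RN/2$ members of $Y$ are therefore charged to lines with level in $[r,R)$. By (i), each line receives fewer than $R+1\leq2R$ of them. This proves the claim.

Now let $u_0=2$ and $u_{i+1}=32c^2u_i^2$, so that $u_i\leq(64c^2)^{2^i}$. If $u_I\leq s$, the claim applies to each of the $I$ disjoint ranges $[s/u_{i+1},s/u_i)$ with $0\leq i<I$. This forces $I\leq4c$. Taking $I=\lfloor4c\rfloor+1$, we conclude that $s<(64c^2)^{2^{4c+1}}$. Together with $c\geq1$, this gives $c=\Omega(\log\log s)$.\qed
\end{proof}

\section{Integer Scan with Data in Both Operands}\label{sec:int}

Theorem~\ref{thm:lower} leaves a gap between the bases $s$ and $2s$. The base $s$ is also a barrier for algorithms in which one operand of each product is constant, since a value available after $t$ rounds then depends on at most $s^t$ inputs. We show that for integers the right base is $2s$.

Suppose that the unit computes modulo $2^w$. If $a$ and $a'$ are multiples of $2^{\lceil w/2\rceil}$, then $aa'=0$, and so
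\begin{equation}\label{eq:nil}
(\gamma+a)(1+a')=\gamma+a+\gamma a'.
\end{equation}
Each term of an inner product can thus perform an addition. The case $\gamma=1$ is a well-known identity (see Section~\ref{sec:related}). Its direct use fails here: a sum of $s$ such terms has constant part $s$, which is not invertible modulo $2^w$ for even $s$. We instead keep all constant parts in $\{0,\pm1,\pm2\}$, at a cost of one bit per level.

\begin{theorem}\label{thm:int}
Let $n\geq s^2$, $b\geq1$, $D=\lceil\log_{2s}(16n)\rceil$ and $w\geq2(b+D)$. On units that compute modulo $2^w$, there is an algorithm of depth $D$ that outputs the words $2^{w-b}y_j$ for $1\leq j\leq n$; that is, their top $b$ bits are $y_j\bmod2^b$. It performs $\OO(n/s^2)$ multiplications and has the time bound~\eqref{eq:old}. Every algorithm with these outputs has depth at least $\lceil\log_{2s}n\rceil$, which is at least $D-2$, and at least $D-1$ if $s\geq8$.
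\end{theorem}

In particular, the prefix sums are exact whenever they fit in $b$ bits.

\begin{proof}
The lower bound follows as in Theorem~\ref{thm:lower}(a), since $2^{w-b}y_n$ depends on every input. For the algorithm, put $\sigma=2^{w-b}$, $h=D-2\geq1$ and $\tau=\lceil s/2\rceil$.

\paragraph{The forest.}
Take $\tau$ complete $2s$-ary trees of height $h$. Assign the inputs to their leaves from left to right, $s-1$ to a leaf, and fill the remaining places with zeros. There is enough room, because $\tau(s-1)(2s)^h\geq(s^2/4)(2s)^h=(2s)^D/16\geq n$.

Every $\alpha\in\{0,\pm1,\pm2\}$ is a sum of exactly $s$ numbers from $\{\pm1,\pm2\}$. For $s=2$ use $0=1-1$, $1=2-1$ and $2=1+1$. For $s=3$ use $0=1+1-2$, $1=1+1-1$ and $2=2+1-1$. The other cases follow by changing signs and appending pairs $1,-1$.

We give each node $v$ an integer offset $\alpha_v$ and an integer weight $\omega_v$, from the top down. Roots have offset $0$ and weight $\sigma$. At an internal node $v$, write $\alpha_v=\gamma_1+\dots+\gamma_s$ as above and name the children $v_1,v_1',\dots,v_s,v_s'$. Set
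\[
\alpha_{v_k}=\gamma_k,\qquad\omega_{v_k}=\omega_v,\qquad\alpha_{v_k'}=1,\qquad\omega_{v_k'}=\omega_v/\gamma_k.
\]
Every weight has the form $\pm2^e$ with $e\geq w-b-h\geq w/2$. The product of two weights therefore vanishes modulo $2^w$.

Let $S_v(j)$ be the sum of the inputs $x_i$ with $i\leq j$ that lie below $v$, and let $V_v(j)=\alpha_v+\omega_vS_v(j)$. At a leaf, $V_v(j)$ is the inner product of $[\alpha_v;\omega_v;\dots;\omega_v]$ with a vector consisting of $1$ and $s-1$ inputs or zeros. At an internal node,~\eqref{eq:nil} gives, modulo $2^w$,
\[
\sum_{k=1}^sV_{v_k}(j)\,V_{v_k'}(j)=\sum_{k=1}^s\Big(\gamma_k+\omega_vS_{v_k}(j)+\omega_vS_{v_k'}(j)\Big)=V_v(j).
\]
So each $V_v(j)$ is a single inner product of length $s$. The values $V_v(j)$ at the $\tau$ roots add up to $\sigma y_j$.

\paragraph{Checkpoints.}
Let $\beta=s^h$, and call the multiples of $\beta$ in $[0,n)$ \emph{checkpoints}. We compute $V_v(n)$ at every node that has an input below it. The remaining nodes have the constant value $\alpha_v$. This takes $\sum_{t=0}^h\lceil n/((s-1)(2s)^t)\rceil=\OO(n/s+h)$ inner products.

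For each checkpoint $j>0$, we also compute $V_v(j)$ at the $h+1$ nodes on the path from the leaf of $x_j$ to its root. At any other node, $V_v(j)$ equals either $V_v(n)$ or $\alpha_v$, so no further work is needed. The paths take at most $(h+1)n/s^h\leq2n/s$ inner products.

Nodes of height $t$ are evaluated in round $t+1$. One multiplication evaluates any $s$ inner products on its diagonal. Hence the root values of all checkpoints are available after round $h+1$, at a cost of $\OO(n/s^2+h)$ multiplications.

\paragraph{Local sums.}
During the same rounds, we scan each segment $(j,j+\beta]$ that starts at a checkpoint, padding the last one with zeros. For $h=1$ a segment is one column. For $h\geq2$, \textsc{ShallowScan} takes at most $h+1$ rounds and $\OO(\beta/s)$ columns per segment. Since $(2s)^{h+1}<16n$, we have $\beta<4n$, so the segments have total length $\OO(n)$. They need $\OO(n/s)$ columns in all, and hence $\OO(n/s^2+h)$ multiplications.

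\paragraph{The final round.}
For a position $i$ in the segment of checkpoint $j$, we have $\sigma y_i=\sigma y_j+\sigma\,x(j,i]$. Form columns that hold the $\tau$ root values of $j$, followed by $s-\tau\geq s/3$ local sums $x(j,i]$ of that segment. Multiply them by the matrix whose row $k$, for $1\leq k\leq s-\tau$, has ones in the first $\tau$ positions, $\sigma$ in position $\tau+k$, and zeros elsewhere. This yields all outputs in round $h+2=D$, using $\OO(n/s)$ columns.

Altogether there are $M=\OO(n/s^2+D)=\OO(n/s^2)$ multiplications. Distributing each round over the $p$ units gives time $\OO((M/p+D)(s^2+\ell))$, which is~\eqref{eq:old}.\qed
\end{proof}

\subsection{Discussion}

For fixed $s$ and growing $n$, Theorem~\ref{thm:int} divides the depth of~\cite{zm} by a factor that tends to $2+2/\log_2 s$. This is $4$ for $s=2$ and $2.5$ for $s=16$. The gain over Theorem~\ref{thm:main} is asymptotic, and it requires words about twice as long as the results. For sums of $\OO(\log n)$ bits, the words still have $\OO(\log n)$ bits.

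Theorems~\ref{thm:main}(b) and~\ref{thm:int} put data in the left operand, so they pay the latency once per multiplication. They attain the optimal time when $\ell=\OO(s^2)$, whereas Theorem~\ref{thm:main}(a) attains it for every $\ell$. The lower bounds assume that the tensor units do all the arithmetic. They make no claim about machines that also use scalar additions, vector units or accumulators.

\section{Related Work}\label{sec:related}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Method} & \textbf{Depth} & \textbf{Multiplications} & \textbf{Arithmetic}\\
\midrule
\cite{zm}, $n=s^k$ & $2\log_s n-1$ & $\frac{2n}{s(s-1)}+\OO(\log_s n)$ & semiring\\[2pt]
\cite{zm}, general $n$ & $2\lfloor\log_s n\rfloor$ & $\frac{4n}{s(s-1)}+\OO(s\log_s^2n)$ & semiring\\
\midrule
Theorem~\ref{thm:main}(b) & $\lceil\log_s n\rceil+1$ & $(\frac32+\OO(\frac{\log s}{s}))\frac{n}{s^2}+\OO(\log_s n)$ & semiring\\[2pt]
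Theorem~\ref{thm:loglog} & $\lceil\log_s n\rceil$ & $\OO(\frac{n}{s^2}\log\log s)$ & semiring\\[2pt]
Theorem~\ref{thm:int} & $\lceil\log_{2s}(16n)\rceil$ & $\OO(n/s^2)$ & modulo $2^w$\\
\bottomrule
\end{tabular}
\caption{Upper bounds for scan in the TCU model, for $n\geq s^2$. The constant in Theorem~\ref{thm:main}(b) improves on~\cite{zm} for large $s$.}\label{tab}
\end{table}

Dakkak et al.~\cite{dakkak} expressed scan and reduction as products with triangular and all-ones matrices, applied from the left or from the right; see~\cite{navarro} for further work on reductions. The proof of Theorem~\ref{thm:main}(b) performs both kinds of reduction in one product. The closest work to ours is that of Zouzias and McColl~\cite{zm}, whose algorithm generalizes the Brent--Kung circuit~\cite{bk}. Table~\ref{tab} compares the bounds. We take from their paper the cost conventions and the stacking of a round into one wide product, which they use for a single unit. Later work implements scans on Ascend accelerators~\cite{ascend} and studies segmented scans in a model that adds a vector unit~\cite{mmv}. We know of no earlier algorithm in the present model with $\OO(n/s^2)$ multiplications and a leading depth term below $2\log_s n$.

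Several of our tools come from binary prefix circuits. Ladner and Fischer~\cite{ladner} combined minimum depth with linear size, and Lemma~\ref{lem:power} adapts their recursion. Fich~\cite{fich} and Sergeev~\cite{sergeev} studied the size at minimum depth. There, one more level saves only a constant factor, while the saving in Theorem~\ref{thm:loglog} is unbounded in $s$. The count in Theorem~\ref{thm:lower}(b) is in the spirit of the size--depth inequality of Fich and Snir~\cite{fich,snir}. The recomputed paths in Section~\ref{sec:int} follow Sklansky~\cite{sklansky}, and the windows in the appendix follow Kogge and Stone~\cite{ks}.

Discarding the second-order term of $(1+\varepsilon a)(1+\varepsilon a')$ is the idea behind approximate bilinear algorithms~\cite{bini}. Its modular form underlies Paillier's cryptosystem~\cite{paillier}. Our contribution is to use it to double the fan-in of a tensor unit, with no arithmetic between rounds and with $\OO(n/s^2)$ multiplications.

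\section{Conclusion \& Future Work}

With $\OO(n/s^2)$ multiplications, the optimal depth of scan is $\log_s n+\OO(1)$ for subtraction-free algorithms, and $\log_{2s}n+\OO(1)$ for integers with wrap-around arithmetic on sufficiently long words. Two questions remain open. We do not know whether exact arithmetic over an infinite field allows a base larger than $s$. We also do not know whether cancellations can lower the constant $3/2$.

\begin{thebibliography}{99}
\bibitem{bini} Bini, D., Capovani, M., Romani, F., Lotti, G.: $O(n^{2.7799})$ complexity for $n\times n$ approximate matrix multiplication. Inf. Process. Lett. 8(5) (1979)
\bibitem{blelloch} Blelloch, G.E.: Prefix sums and their applications. Tech. Rep. CMU-CS-90-190 (1990)
\bibitem{bk} Brent, R.P., Kung, H.T.: A regular layout for parallel adders. IEEE Trans. Comput. 31(3) (1982)
\bibitem{tcu} Chowdhury, R., Silvestri, F., Vella, F.: A computational model for tensor core units. In: SPAA (2020). arXiv:1908.06649
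\bibitem{dakkak} Dakkak, A., Li, C., Xiong, J., Gelado, I., Hwu, W.: Accelerating reduction and scan using tensor core units. In: ICS (2019). arXiv:1811.09736
\bibitem{fich} Fich, F.E.: New bounds for parallel prefix circuits. In: STOC (1983)
\bibitem{ks} Kogge, P.M., Stone, H.S.: A parallel algorithm for the efficient solution of a general class of recurrence equations. IEEE Trans. Comput. 22(8) (1973)
\bibitem{ladner} Ladner, R.E., Fischer, M.J.: Parallel prefix computation. J. ACM 27(4) (1980)
\bibitem{navarro} Navarro, C.A., et al.: GPU tensor cores for fast arithmetic reductions. arXiv:2001.05585 (2020)
\bibitem{paillier} Paillier, P.: Public-key cryptosystems based on composite degree residuosity classes. In: EUROCRYPT (1999)
\bibitem{sergeev} Sergeev, I.S.: On the complexity of parallel prefix circuits. ECCC TR13-041 (2013)
\bibitem{sklansky} Sklansky, J.: Conditional-sum addition logic. IRE Trans. Electron. Comput. 9(2) (1960)
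\bibitem{snir} Snir, M.: Depth-size trade-offs for parallel prefix computation. J. Algorithms 7(2) (1986)
\bibitem{mmv} Sobczyk, A., Sorrentino, G., Zouzias, A.: Segmented operations using matrix multiplications. arXiv:2506.23906 (2025)
\bibitem{ascend} Wr\'oblewski, B., Gottardo, G., Zouzias, A.: Parallel scan on Ascend AI accelerators. arXiv:2505.15112 (2025)
\bibitem{zm} Zouzias, A., McColl, W.F.: A parallel scan algorithm in the tensor core unit model. In: Euro-Par (2023). arXiv:2411.17887
\end{thebibliography}

\appendix
\section{Appendix: The Upper Bound of Theorem~\ref{thm:loglog}}\label{app:upper}

Let $d=\lceil\log_s n\rceil\geq2$. If $s<256$ or $s^d>4n$, the bound follows from Lemma~\ref{lem:any}. So assume $s\geq256$ and pad the input to length $n=s^d$. We keep the notation $N$, $K$, $T_m$, $\kappa$ of Section~\ref{sec:semiring}. The aim is $\OO(K\log\log s)$ multiplications.

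\paragraph{The outer blocks.}
Let $Q=\lfloor s/\log_2s\rfloor\leq s/8$. Prepare the blocks $0,\dots,s-2$ as in Algorithm~\ref{alg:scan}, and treat the last block as in Lines~\ref{ln:l1}--\ref{ln:l2}. By Lemma~\ref{lem:power}, this takes $\OO(N)$ columns. Finish only the blocks $0,\dots,s-1-Q$, which takes
\[
\sum_{r=Q}^{s-1}\lceil N/r\rceil=\OO(N\log\log s)
\]
columns. It remains to compute $y_j$ for $j\in(n-QN,\,n-N]$.

Cut the last $Q$ blocks into $Qs$ \emph{cells} of length $K$. Run \textsc{MinDepthScan} on each cell and on its reversal. All prefix and suffix sums within cells are then available after round $d-2$. This takes $2Qs\,E(d-2)\leq2Q\kappa N/s=\OO(N)$ columns.

\paragraph{Bands.}
Let $r_0=1$ and $r_{i+1}=\min\{Q,\lfloor\sqrt{sr_i}\rfloor\}$. The sequence increases strictly until it reaches $Q$. As long as $r_{i+1}<Q$, the numbers $z_i=s/(4r_i)$ satisfy $2<z_{i+1}\leq\sqrt{z_i}$. So $Q$ is reached after $\OO(\log\log s)$ steps. The remaining positions thus split into $\OO(\log\log s)$ \emph{bands}
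\[
(a,a']=(n-RN,\;n-rN],\qquad1\leq r<R\leq Q,\quad R^2\leq rs,
\]
with $r$ and $R$ integers. Fix a band and put $W=(s-R)K$.

\paragraph{Round $d-1$.}
We compute the window sums $x(u,u+W]$ for all $a<u\leq a'-W$, in batches of $g=\lceil R/2\rceil$ consecutive values of $u$. The windows of the batch that starts at $u$ share the core $(u+g-1,\,u+W]$. The length of the core lies between $K$ and $(s-R)K$. It therefore meets at most $s-R+1\leq s-2(g-1)$ cells, and it meets each of them in a prefix or a suffix. Let $\bm z$ list the corresponding sums, padded with zeros to length $s-2(g-1)$. Form the column
\[
[x_{u+1};\dots;x_{u+g-1};\;\bm z;\;x_{u+W+1};\dots;x_{u+W+g-1}].
\]
All indices are at most $a'+g\leq n$. For $0\leq i<g$, the entries in positions $i+1,\dots,s-g+1+i$ add up to $x(u+i,\,u+i+W]$. A single zero-one left operand thus serves every batch of the band. There are at most $\lceil RN/g\rceil\leq2N$ batches, so $2K$ multiplications suffice.

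We also run \textsc{MinDepthScan} on the block $(a,a+N]$. This supplies $x(a,a+t]$ for all $1\leq t\leq W$ by round $d-1$, using $E(d-1)=\OO(N)$ columns.

\paragraph{Round $d$.}
For each $1\leq t\leq W$, scan the column
\[
\big[\,T_0;\dots;T_{s-R-1};\;x(a,a+t];\;x(a+t,\,a+t+W];\;x(a+t+W,\,a+t+2W];\;\dots\big],
\]
continued for as long as the right endpoint is at most $a'$. The number of entries after the block totals is at most
\[
\Big\lceil\frac{(R-r)N}{W}\Big\rceil=\Big\lceil\frac{(R-r)s}{s-R}\Big\rceil\leq R,
\]
where the inequality follows from $R^2\leq rs$. Hence the column has at most $s$ entries. Its scan contains $y_j$ for every $j$ in the band with $j\equiv a+t\pmod W$. The $W\leq N$ columns therefore produce all outputs of the band.

\paragraph{Total.}
Each band uses $2K$ multiplications for its windows and $\OO(N)$ scanned columns. Altogether $\OO(N\log\log s)$ columns are scanned in $d$ rounds. The number of multiplications is $\OO(K\log\log s+d)=\OO((n/s^2)\log\log s)$.\qed

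\end{document}
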